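\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{Real-Time Spiking Networks for Data Streams,\\ with Tight Neuron Bounds for Distinct Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hitron, Musco and Parter (2020) built small spiking neural networks for several data-stream problems. In their networks, each update must be held at the input for a number of rounds that grows with the problem size. For $(1\pm\eps)$-approximation of the number of distinct elements over a universe of size $n$, they used $\eps^{-2}$ times polylogarithmically many auxiliary neurons, and they stated a lower bound of $\Omega(\eps^{-2}+\log n)$.

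We determine the neural complexity of this problem in the same model, which has one input neuron per item and allows random weights. For $\eps\le 1/100$, failure probability $\delta\le 1/3$, and streams whose length may reach $2n$, it is
\[
\Theta\big(\min\{n,\ \eps^{-2}\log(1/\delta)\}+\log\log n\big).
\]
In particular, the stated $\Omega(\log n)$ bound is false. Our network runs in \emph{real time}: it accepts an item in every round and reports its estimate a constant number of rounds later.

We also give real-time networks for two more of their problems. Integer linear sketches are maintained with no asymptotic increase in size. An $\eps$-approximate median of at most $m$ items is maintained with $O(\eps^{-1}\sqrt{\log(1/\delta)}\log(nm))$ neurons, some of them probabilistic. This is optimal when $\delta$ is constant, $n^{-0.99}\le\eps\le1/8$ and $1/\eps\le m\le\mathrm{poly}(n)$.
\end{abstract}

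\section{Introduction}

We study how many neurons a network needs in order to summarize a long stream of inputs, and how fast such a network can read the stream.

\paragraph{The spiking neural network (SNN) model.}
An SNN \cite{Maa97,HMP20} is a weighted directed graph of threshold gates, possibly probabilistic, that fire in synchronous rounds. Its \emph{size} is the number of auxiliary neurons. These neurons hold the memory of the computation and also carry out its steps. The \emph{persistence time} is the number of rounds for which each update must stay at the input.

\paragraph{Streaming problems in SNNs.}
Hitron, Musco and Parter \cite{HMP20} began the formal comparison of SNNs with streaming algorithms. They gave networks for linear sketching, distinct elements, Count-Min and approximate median. They also showed that a randomized network with $S=\mathrm{poly}(n)$ non-input neurons and polynomial persistence time can be simulated in streaming space $O(S+\log(nm))$. Here $n$ is the universe size and $m$ is the stream length. We know of no later improvement of their neural bounds.

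Their networks for distinct elements and median exceed the known lower bounds by polylogarithmic factors. All four of their networks need a growing persistence time, whereas neural counters \cite{HP19,LW19} can accept a spike in every round. This leaves two questions.

\begin{question}
What is the optimal number of neurons for these problems, up to constant factors?
\end{question}
\begin{question}
Can a network of that size accept a new update in every round?
\end{question}

\subsection{Our Results}

Call a network \emph{real-time} if its persistence time is $1$ and the answer for each prefix of the stream appears after an absolute constant number of rounds. Throughout, $n\ge16$ and $0<\delta\le1/3$. Success probabilities refer to a fixed stream and a fixed time. Theorem numbers from \cite{HMP20} refer to its arXiv version.

\subsubsection{Real-Time Networks}

\paragraph{Distinct elements.}
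Theorem~4 of \cite{HMP20} gives size $\widetilde O(\eps^{-2})$ and persistence time $O(\log\log n)$. Its construction spends $\Omega((\eps^{-2}\log\log n+\log n)\log(1/\delta))$ neurons. Our main result is optimal in both measures.

\begin{theorem}[Distinct Elements]\label{thm:distinct}
Consider insertion-only streams over $[n]$, presented on $n$ input neurons, and let
\[
S^*=\min\{n,\ \eps^{-2}\log(1/\delta)\}+\log\log n .
\]
\begin{enumerate}
\item[(i)] For every $\eps\in(0,1)$, a real-time network of size $O(S^*)$ outputs a $(1\pm\eps)$-approximation of the number of distinct elements with probability at least $1-\delta$, on streams of any length. Its neurons are deterministic, and only the $0/1$ weights leaving the input neurons are random. It can output the estimate in binary on $\log n+O(1)$ neurons. Alternatively, it can output the estimate in floating point, or its logarithm, on $O(\log\log n+\log(1/\eps))$ neurons.
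\item[(ii)] For $\eps\le1/100$, every network that has this accuracy and success probability on streams of length at most $2n$ has size $\Omega(S^*)$, whatever its weights and persistence time.
\end{enumerate}
\end{theorem}

For constant $\eps$ and $\delta$ the size is $O(\log\log n)$. This refutes the $\Omega(\log n)$ lower bound stated in \cite[Theorem~4]{HMP20}. Section~\ref{sec:sep} locates the gap in that argument.

\paragraph{Approximate median.}
For a stream of $t\ge1$ items, let $R(x)$ be the number of items that are at most $x$. An \emph{$\eps$-median} is a stream element $y$ with $R(y)\ge(1/2-\eps)t$ and $R(y-1)\le(1/2+\eps)t$. The network of \cite[Theorem~7]{HMP20} spends $\Omega(\eps^{-1}\log^2n\log m\log(1/\delta))$ neurons. It takes $O(\log m+\log\log n)$ rounds per insertion, and a factor $\log n$ more per query.

\begin{theorem}[Approximate Median]\label{thm:median}
For $\eps\in(0,1/2)$ and insertion-only streams of at most $m$ items, a real-time network of size $O(\eps^{-1}\sqrt{\log(1/\delta)}\log(nm))$ outputs an $\eps$-median with probability at least $1-\delta$. It has fixed weights and uses probabilistic neurons. If $2/n\le\eps\le1/8$ and $m\ge1/\eps$, then every network for this problem has size $\Omega(\eps^{-1}\log(\eps n))$.
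\end{theorem}

\paragraph{Linear sketching.}
We keep the size bound of \cite[Theorem~3]{HMP20} and reduce its persistence time from $O(\log\ell)$ to $1$.

\begin{theorem}[Linear Sketch]\label{thm:linear}
Let $A\in\mathbb Z^{r\times n}$ and $\ell\ge2$. There is a deterministic real-time network of size $O(r\log\ell)$ that reads insertions and deletions on $n$ item neurons and one sign neuron. It outputs the signs and absolute values of the entries of $Az$ whenever the current frequency vector $z$ satisfies $\|Az\|_\infty\le\ell$.
\end{theorem}

\subsubsection{SNNs Can Be Exponentially Smaller Than Streaming Algorithms}

Theorem~\ref{thm:distinct} shows that the additive $\log(nm)$ term in the simulation of \cite[Theorem~9]{HMP20} is necessary for streams of linear length.

\begin{corollary}\label{cor:sep}
There is a real-time network with random weights and $O(\log\log n)$ non-input neurons whose simulation on streams of length $O(n)$, with error at most $1/8$, requires $\Omega(\log n)$ bits of streaming space. Here a streaming algorithm is charged for the random bits that it stores.
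\end{corollary}

\subsubsection{Techniques and Earlier Work}

When hash functions are free, sketches with as few \emph{bits} as in Theorem~\ref{thm:distinct} are not new. For example, Karayel's sketch \cite[Section~6]{Kar23}, which builds on \cite{KNW10,Bla18}, has $O(\eps^{-2}\log(1/\delta)+\log\log n)$ bits apart from its seed (it is stated for $\delta\ge1/\ln n$). These sketches use variable-length codes. In our setting, both the update and the estimate must take constantly many rounds and constantly many neurons per stored bit.

We meet this requirement with a variant of the \emph{Curtain} sketch of Pettie, Wang and Yin \cite{PWY21}, who analyzed its limiting variance under a martingale estimator. We use max-stable hash values, as in \cite{Coh97,Ert21}, and we estimate by inverting an occupancy probability, as in \cite{BJK02}. The new ingredients are an exponential tail bound for the curtain, a constant-depth rule for tracking its scale, and threshold circuits of linear size for all its operations.

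The lower bound $\Omega(\eps^{-2}\log(1/\delta))$ for streaming is due to Jayram and Woodruff \cite{JW13}, and the bound $\Omega(\log\log n)$ is folklore (see \cite{PW21}). We include short proofs that cover our whole parameter range.

The median summary is a variant of the sketch of Karnin, Lang and Liberty \cite{KLL16}. It uses the shared memory and pair-by-pair compaction of Ivkin et al.\ \cite{ILL19}. Our contribution there is the real-time implementation. All three networks use look-ahead pipelining, a classical technique from filter design \cite{PM89}.

\subsection{Preliminaries}

Logarithms are to base $2$, and $[\mathcal E]\in\{0,1\}$ is the indicator of a statement $\mathcal E$.

\paragraph{Spiking neural networks.}
Let $\sigma_\tau(v)$ indicate whether neuron $v$ fires in round $\tau$. All neurons are silent in round $0$. The potential of a non-input neuron $u$ in round $\tau$ is $\sum_v w(v,u)\sigma_{\tau-1}(v)$ minus the bias of $u$. A deterministic neuron fires exactly when its potential is nonnegative. A probabilistic neuron fires with probability given by a sigmoid of its potential. We use probabilistic neurons only as \emph{coins}, which have potential $0$ and fire with probability $1/2$.

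The outgoing weights of a neuron must be all nonnegative (excitatory) or all nonpositive (inhibitory). The weights may be drawn from a distribution that does not depend on the stream. Input neurons have no incoming edges. Our output neurons have no outgoing edges, so they cannot serve as memory. In the lower bounds, an output neuron with outgoing edges counts as auxiliary.

\paragraph{Networks for data-stream problems.}
Item $x$ is presented by firing the $x$th input neuron. With persistence time $\pi$, the $i$th update occupies rounds $(i-1)\pi+1,\dots,i\pi$, and the inputs are silent after the stream ends. The answer for the first $i$ updates is read in round $i\pi+\lambda$, where $\lambda\ge0$ is the \emph{latency}. Thus real time means $\pi=1$ and $\lambda=O(1)$. Our networks also tolerate idle rounds between updates.

\subsection{Basic Tools}

\paragraph{Threshold circuits.}
A \emph{circuit} is an acyclic network of threshold gates with integer weights of either sign. A \emph{form} is an integer affine combination of bits already available in the circuit. A number stored in binary is a form, and so is the number of ones in a string. A single gate compares two forms. In particular, a single gate computes an AND or an OR of any number of literals.

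\begin{lemma}\label{lem:gadgets}
The following operations have circuits whose depth is an absolute constant.
\begin{enumerate}
\item[(a)] \emph{Table:} computing any $c$-bit function of a form with $R$ possible values, using $R+c$ gates.
\item[(b)] \emph{Selection:} given $j$ words of $w$ bits, each with a flag, returning the first flagged word (or zero if there is none), using $O(jw)$ gates.
\item[(c)] \emph{Addition:} summing $j$ numbers modulo $2^w$, using $O(jw)$ gates.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If the form $L$ has possible values $a_1<\dots<a_R$, then each output bit $f(L)$ equals $f(a_1)+\sum_{i>1}(f(a_i)-f(a_{i-1}))[L\ge a_i]$.

(b) One gate per word tests whether its flag is the first one set. AND this bit with each bit of the word, and take the OR over all words.

(c) Let $L_i$ be the sum of the $j$ numbers after each is reduced modulo $2^{i+1}$. This is a form. Bit $i$ of the result is the parity of $\lfloor L_i/2^i\rfloor=\sum_{a=1}^{2j}[L_i\ge a2^i]$, which is computed by (a).
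\end{proof}

\paragraph{From batches to real time.}
Feeding the output of a depth-$d$ circuit back to its input allows one update every $d$ rounds. To remove this delay, we let the circuit process $b\ge d$ updates at once.

Give each input neuron a \emph{code word} in $\{0,1\}^c$. Let $a_\tau$ be the bitwise OR of the code words of the inputs that fire in round $\tau$, with $a_\tau=0$ for $\tau\le0$. A \emph{$b$-batch circuit} $\Phi$ takes a state, $b$ words in $\{0,1\}^c$, and $c'$ random bits. Some of its \emph{internal} gates hold the next state. It also has \emph{answer} gates, which feed no other gate. We require that the all-zero input give the zero state and the zero answer. Set $Z_\tau=0$ for $\tau\le0$, and for $\tau\ge1$ define
\[
(Z_\tau,\mathrm{ans}_\tau)=\Phi(Z_{\tau-b},\,a_{\tau-b+1},\dots,a_\tau,\,\xi_\tau),
\]
where the $\xi_\tau$ are independent uniform bit strings. So $Z_\tau$ arises from the zero state by processing each of the rounds $1,\dots,\tau$ exactly once, in batches of $b$. The first batch may be padded with idle rounds.

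\begin{lemma}[Pipelining]\label{lem:pipe}
Suppose that $\Phi$ has $s$ internal gates, all of depth at most $b$. Then a network of size $O(b(s+c+c'))$, with one output neuron per answer gate, shows $\mathrm{ans}_\tau$ in round $\tau+b+2$ for all $\tau\ge1$. The weights leaving each input neuron are the bits of its code word, and the only probabilistic neurons are $c'$ coins.
\end{lemma}
\begin{proof}
Replace each gate that has value $1$ on the all-zero input by its complement, and adjust the gates that read it. State and answer values do not change. Now every gate outputs $0$ when all its predecessors are $0$. Assign depth $b+1$ to the answer gates.

Use $c$ OR neurons to show $a_\tau$ in round $\tau+1$. Let $\xi_\tau$ be the firing pattern of the coins in round $\tau$, and use $c'$ copy neurons to show it in round $\tau+1$. Add one neuron per gate. Attach a chain of $2b$ copy neurons to each of these neurons, except the answer neurons, so that its value is available with any delay in $\{0,\dots,2b\}$.

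We maintain the invariant that the neuron of a depth-$j$ gate shows its value for evaluation $\tau$ in round $\tau+1+j$. It therefore needs its arguments in round $\tau+j$, and it reads them with the following delays:
\begin{center}
\begin{tabular}{lll}
argument & first shown in round & delay\\\hline
a gate of depth $i<j$ & $\tau+1+i$ & $j-1-i$\\
a bit of $a_{\tau-i}$, where $0\le i<b$ & $\tau+1-i$ & $j-1+i$\\
a bit of $\xi_\tau$ & $\tau+1$ & $j-1$\\
a bit of $Z_{\tau-b}$, computed at depth $i\le b$ & $\tau-b+1+i$ & $j-1+b-i$
\end{tabular}
\end{center}
All delays lie in $\{0,\dots,2b\}$. Put $\xi_\tau=0$ for $\tau\le0$. Then all gates are $0$ in the evaluations $\tau\le0$, which agrees with the silent start. The invariant follows by induction on the round.

Finally, give each deterministic auxiliary neuron an excitatory copy and an inhibitory copy with the same incoming edges. Route its positive weights from the first copy and its negative weights from the second. Inputs and coins already have only nonnegative outgoing weights.
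\end{proof}

Each batch circuit below has depth bounded by an absolute constant \emph{that does not depend on $b$}. We can therefore take $b$ to be that constant, and Lemma~\ref{lem:pipe} gives a real-time network.

\paragraph{From networks to protocols.}
Our lower bounds use the following observation from \cite{HMP20}.

\begin{lemma}\label{lem:protocol}
Fix a network of size $S$. Suppose that Alice holds a stream and Bob holds a continuation with at least two updates. Using public coins and one $S$-bit message from Alice, Bob can sample the network's answer on the combined stream.
\end{lemma}
\begin{proof}
The public coins fix the weights. If Alice has $i$ updates, she simulates the network and sends the firing pattern of the auxiliary neurons in round $i\pi+1$. This pattern does not depend on Bob's updates. The dynamics do not depend on the round number, so Bob can simulate all later rounds. The answer is read in one of them.
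\end{proof}

\section{Linear Sketching}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $w=\lceil\log(\ell+1)\rceil+1$, and represent integers modulo $2^w$. The code word of item $x$ contains the $x$th columns of $A$ and $-A$. The code word of the sign neuron sets one additional bit. The state holds $Az$ and $-Az$.

For each update in a batch, the sign bit selects which column is added to which half of the state. An idle round contributes zero. Each of the $2r$ state entries is then updated by one addition of $b+1$ numbers. If $\|Az\|_\infty\le\ell<2^{w-1}$, the top bit of $(Az)_i$ is its sign. This bit selects the absolute value from $(Az)_i$ and $(-Az)_i$.

By Lemma~\ref{lem:gadgets}, the circuit has $O(brw)$ gates and its depth is an absolute constant. Lemma~\ref{lem:pipe} completes the proof.
\end{proof}

\section{The Distinct Elements Problem}

Let $K=\lceil C\eps^{-2}\log(1/\delta)\rceil$ for a large absolute constant $C$. If $n\le K$, we store the indicator vector of the items seen, update it by OR, and output its number of ones by a table. By Lemma~\ref{lem:pipe}, this gives an exact real-time network of size $O(n)$. For the two short output formats, the table rounds the answer to relative error $\eps$. From now on assume $n>K$. Our goal is size $O(K+\log\log n)$.

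\paragraph{The challenge and our approach.}
A LogLog sketch has $K$ registers of $\log\log n$ bits each, but we can afford only $O(1)$ neurons per register. Following \cite{PWY21}, we raise the registers until neighbors differ by at most $1$, and we store the differences. Each register is then a form in the stored bits, so a gate can compare registers without decoding them.

Two difficulties remain. First, one large hash value raises many registers, so the registers are dependent and their average has a heavy tail. We avoid the average and count the registers below a level $q$ with $2^q$ close to the answer. Second, there are about $\log n$ candidates for $q$. Testing all of them costs too many neurons, and a binary search costs too many rounds. We instead let $q$ climb at bounded speed, and we show that it keeps up.

\paragraph{The sketch.}
Arrange the columns $0,\dots,K-1$ on a cycle with distance $d(i,j)$. Put $\gamma=\sum_j2^{-d(0,j)}\ge1$ and $H=\lceil\log n\rceil+2$. For every item $x$ and column $j$, draw an independent nonnegative integer $h_j(x)$ with
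\[
\Pr[h_j(x)\le t]=\exp(-2^{-t}/\gamma),\qquad t=0,1,2,\dots
\]
The \emph{curtain} of a nonempty set $X\subseteq[n]$ is the vector $g^X$ defined by
\[
Y_j=\max_{x\in X}h_j(x),\qquad g^X_i=\min\Big\{H,\ \max_j\big(Y_j-d(i,j)\big)\Big\}.
\]
Let $g^\emptyset=0$. The entries lie in $\{0,\dots,H\}$, adjacent entries differ by at most $1$, and $g^{X\cup X'}$ is the entrywise maximum of $g^X$ and $g^{X'}$. For integers $q\ge0$ define
\[
N_q(X)=|\{i:g^X_i\le q\}|,\qquad q^*(X)=\min\{q\ge0:N_q(X)\ge K/2\}.
\]
Then $q^*(X)\le H$, and $q^*(X)$ is nondecreasing in $X$.

\paragraph{Network description.}
We encode a curtain $g$ by $g_0$ in binary, together with the bits $[g_i>g_{i-1}]$ and $[g_i<g_{i-1}]$ for $1\le i<K$. This takes $O(K+\log H)$ bits, and every entry is a form:
\[
g_i=g_0+\sum_{j=1}^i\big([g_j>g_{j-1}]-[g_j<g_{j-1}]\big).
\]
The code word of item $x$ is the encoding of $g^{\{x\}}$. Thus the weights leaving one input neuron are correlated, while those leaving different input neurons are independent. The state consists of $g^X$, where $X$ is the set seen so far, and a binary \emph{level} $q\le q^*(X)$, initially $0$. A batch that enlarges $X$ to $X'$ is processed in four steps.

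\paragraph{(1) Merging.}
Let $g^{(0)},\dots,g^{(b)}$ be the stored curtain and the curtains in the batch. Their entrywise maximum is $f=g^{X'}$. We have
\[
[f_i>f_{i-1}]=\bigvee_{a=0}^b\ \bigwedge_{a'=0}^b\big[g^{(a)}_i>g^{(a')}_{i-1}\big],
\]
and symmetrically for $[f_i<f_{i-1}]$. We obtain $f_0$ by pairwise comparisons and a selection. This step uses $O(b^2K+b\log H)$ gates.

\paragraph{(2) Updating the level.}
For $0\le j<b$, compute the $K$ bits $[f_i\le q+j]$, and from them the bit $[N_{q+j}(X')<K/2]=[q+j<q^*(X')]$. Adding these $b$ bits to $q$ gives the new level
\begin{equation}\label{eq:level}
q'=\min\{q+b,\ q^*(X')\}.
\end{equation}
This step uses $O(bK+b\log H)$ gates. In the next two steps, $q$ denotes the new level.

\paragraph{(3) Estimating.}
Let $p=\lceil\log(32/\eps)\rceil$. With $K$ more comparisons, $N_q(X')$ becomes a form with $K+1$ possible values. A table computes
\[
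v=\Big\lfloor 2^p\min\big\{3,\ \ln\big(K/N_q(X')\big)\big\}\Big\rfloor,
\]
where the minimum is $3$ if $N_q(X')=0$. The estimate is $\widehat F=v2^{q-p}$.

\paragraph{(4) Writing the output.}
The floating-point output is $(q,v)$. For the logarithm, a table computes $\log(v2^{-p})$ to $p$ fractional bits in two's complement (or $0$ if $v=0$), and we add $q$.

The binary output needs more care, since we cannot spend an auxiliary neuron on each output bit. Let $G$ be the integer nearest to $\widehat F$, with ties rounded up. Let $P$ be the least power of two with $P\ge p+2$. Every nonzero bit of $G$ lies in the window of positions $W=\{q+2-P,\dots,q+1\}$. Indeed, $G<2^{q+2}$. If $q\ge p$, then $G$ is a multiple of $2^{q-p}$, and otherwise $W$ contains position $0$.

For $0\le r<P$, let $\beta_r$ be the bit of $G$ at the position of $W$ congruent to $r$ modulo $P$, or $0$ if that position is negative. These bits are determined by $v$, $q\bmod P$ and $[q<P]$. So one table with $O(2^pP)=O(\eps^{-2})$ gates computes all of them. For $0\le j\le H+1$, output bit $j$ is the single answer gate
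\[
\big[\,j\le q+1-P(1-\beta_{j\bmod P})\,\big].
\]
This bit is $0$ above $W$, agrees with $G$ inside $W$, and is $1$ below $W$. The output therefore lies between $G$ and $G+2^{q-p}$.

\paragraph{Space and time complexity.}
The circuit has $O(b^2K+b\log\log n)$ internal gates, and its depth is an absolute constant. On the all-zero input it gives $f=0$ and $q=v=0$, so the state and the answer are zero. Lemma~\ref{lem:pipe} yields a real-time network of size $O(K+\log\log n)$.

\paragraph{Correctness.}
We first show that $N_q$ is concentrated despite the dependence between columns.

\begin{lemma}\label{lem:conc}
There is an absolute constant $c>0$ such that the following holds. Let $X\ne\emptyset$ and $0\le q<H$ satisfy $\mu:=|X|2^{-q}\le2$. Then for every $\eta\in(0,1]$,
\[
\Pr\big[\,|N_q(X)/K-e^{-\mu}|\ge\eta\,\big]\le2e^{-c\eta^2K}.
\]
\end{lemma}
\begin{proof}
The variables $Y_j$ are independent, and $\Pr[Y_j\le t]=\exp(-|X|2^{-t}/\gamma)$. Since $q<H$,
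\[
\Pr[g^X_i\le q]=\prod_j\Pr[Y_j\le q+d(i,j)]=\exp\Big(-\frac\mu\gamma\sum_j2^{-d(i,j)}\Big)=e^{-\mu}.
\]
Hence $\E N_q(X)=Ke^{-\mu}$.

Let $I_j=\{i:d(i,j)<Y_j-q\}$ and $U=K-N_q(X)=|\bigcup_jI_j|$. We have $|I_j|\le2\max\{Y_j-q,0\}$. Also, $\Pr[Y_j-q>t]\le\mu2^{-t}/\gamma\le2^{1-t}$ for integers $t\ge0$. Put $M_j=|I_j|+\E|I_j|$. Since $e^{1/2}<2$, there is an absolute constant $C_1\ge2$ with
\[
\E\big[M_j^2e^{M_j/4}\big]\le C_1 .
\]

Let $\mathcal F_j$ be generated by $Y_0,\dots,Y_j$, let $\mathcal F_{-1}$ be trivial, and put $D_j=\E[U\mid\mathcal F_j]-\E[U\mid\mathcal F_{j-1}]$. Write $U=|\bigcup_{j'\ne j}I_{j'}|+V_j$, so that $0\le V_j\le|I_j|$. The first term does not depend on $Y_j$, and so it contributes nothing to $D_j$. Moreover,
\[
0\le\E[V_j\mid\mathcal F_j]\le|I_j|\qquad\text{and}\qquad0\le\E[V_j\mid\mathcal F_{j-1}]\le\E|I_j|.
\]
Thus $|D_j|\le M_j$, and $M_j$ is independent of $\mathcal F_{j-1}$. The inequality $e^y\le1+y+y^2e^{|y|}$ now gives
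\[
\E[e^{\theta D_j}\mid\mathcal F_{j-1}]\le1+C_1\theta^2\qquad\text{for }|\theta|\le1/4.
\]
Therefore $\Pr[|U-\E U|\ge\eta K]\le2\exp(C_1\theta^2K-\theta\eta K)$ for $0<\theta\le1/4$. Take $\theta=\eta/(2C_1)$.
\end{proof}

Next we show that the level is accurate, although it may lag behind $q^*$.

\begin{lemma}\label{lem:level}
Fix a sequence of batches containing $F\ge1$ distinct items. With probability at least $1-4e^{-cK/100}$, the final level $q$ satisfies $F/2\le2^q<4F$.
\end{lemma}
\begin{proof}
Let $X$ be the set of all items, and let $X_0$ consist of the first $\lceil F/2\rceil$ distinct ones. We apply Lemma~\ref{lem:conc} twice with $\eta=1/10$, and we assume that neither deviation occurs.

First take $X$ and the level $q_+=\lceil\log F\rceil+1<H$. Here $\mu\le1/2$, so $e^{-\mu}>0.6$ and $N_{q_+}(X)\ge K/2$. Thus $q\le q^*(X)\le q_+$, which gives $2^q<4F$.

Next take $X_0$ and the level $a=\lfloor\log|X_0|\rfloor$. Here $1\le\mu<2$, so $e^{-\mu}<0.4$ and $N_a(X_0)<K/2$. Hence $q^*(X')\ge a+1$ for every $X'\supseteq X_0$.

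Consider the batch that completes $X_0$ and all later batches. Together they contain at least $F-\lceil F/2\rceil+1\ge F/2$ items, so there are at least $F/(2b)$ of them. By \eqref{eq:level}, each of them gives $q'\ge\min\{q+b,a+1\}$. The final level is therefore at least $\min\{F/2,a+1\}$. Both $2^{F/2}$ and $2^{a+1}$ are at least $F/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distinct}(i)]
Fix a stream and a round, and let $X$ be the set seen by then, with $F=|X|\ge1$. At most three levels $q\ge0$ satisfy $F/2\le2^q<4F$. Each of them is below $H$ and has $\mu=F2^{-q}\in(1/4,2]$. Apply Lemma~\ref{lem:conc} to each of them with $\eta=\eps/256$, and apply Lemma~\ref{lem:level}. The total failure probability is at most $10e^{-c\eta^2K}$, which is at most $\delta$ when $C$ is large enough.

Suppose that none of these failures occurs. At the level $q$ held by the network, $N_q(X)/K$ and $e^{-\mu}$ differ by at most $\eta$, and both exceed $1/8$. So
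\[
\big|\ln(K/N_q(X))-\mu\big|\le8\eta=\eps/32 .
\]
Since $2^{-p}\le\eps/32$, we get $|v2^{-p}-\mu|\le\eps/16\le\eps\mu/4$. Multiplying by $2^q$ gives $|\widehat F-F|\le\eps F/4$.

The logarithmic output changes $\widehat F$ by a factor within $1\pm\eps/32$. For the binary output, $|G-\widehat F|\le|F-\widehat F|$ because $F$ is an integer, and $2^{q-p}\le\eps F/8$. So all three formats have error at most $\eps F$.
\end{proof}

\paragraph{Lower bound.}
We treat the two terms of $S^*$ separately.

\begin{proof}[Proof of Theorem~\ref{thm:distinct}(ii)]
Let $S$ be the size of the network, and use the protocol of Lemma~\ref{lem:protocol}.

First let Alice hold $\{1,\dots,4^i\}$ for some $0\le i\le\log_4n$, and let Bob hold two copies of item $1$. For some fixing of all the coins, the answer is correct for at least two thirds of the values of $i$. No answer is correct for two values of $i$, so these inputs have different messages. Hence $2^S\ge\frac23(\lfloor\log_4n\rfloor+1)$. This gives $S\ge1$ and $S=\Omega(\log\log n)$.

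For the other term we may assume $\delta\le1/64$. Otherwise, we take the median of constantly many independent runs of the protocol, which multiplies $S$ by a constant. Define the positive integers
\[
L=\min\Big\{\Big\lfloor\tfrac14\log\tfrac1{4\delta}\Big\rfloor,\Big\lfloor\tfrac{n-1}4\Big\rfloor\Big\},\qquad
r=\min\Big\{\Big\lfloor\tfrac1{(100\eps)^2}\Big\rfloor,\Big\lfloor\tfrac{n-1}{4L}\Big\rfloor\Big\},\qquad N=4Lr.
\]
Then $N\le n-1$ and $N=\Omega(\min\{n,\eps^{-2}\log(1/\delta)\})$.

Let $A$ and $B$ be independent uniform subsets of $[N]$. Alice holds $A$, and Bob holds $B$ followed by two copies of item $n$. The stream has length at most $2n$, and it has $F(A,B)=|A\cup B|+1\le2N$ distinct items. Fix the coins so that the error probability over $(A,B)$ is at most $\delta$. At least half of the sets $A$ have error probability at most $2\delta$ over $B$. Among these, a family $\mathcal A$ of at least $2^{N-1-S}$ sets has a common message.

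Suppose that $A,A'\in\mathcal A$ satisfy $|A\triangle A'|\ge N/4=Lr$. Bob gives the same answer for both. So with probability at least $1-4\delta$ over $B$,
\begin{equation}\label{eq:close}
|F(A,B)-F(A',B)|\le4\eps N=16\eps Lr\le0.16\,L\sqrt r .
\end{equation}
On the other hand,
\[
F(A,B)-F(A',B)=\tfrac12(|A|-|A'|)+\tfrac12\sum_{x\in A\triangle A'}\xi_x,
\]
where the $\xi_x$ are independent uniform signs. We may assume $|A|\ge|A'|$. Split $A\triangle A'$ into $L$ blocks of size at least $r$. A sum $Z$ of $r'$ signs has $\E Z^2=r'$ and $\E Z^4\le3r'^2$. The Paley--Zygmund inequality and symmetry give $\Pr[Z\ge\sqrt{r'}/2]\ge3/32$. This happens in all blocks with probability at least $(3/32)^L>16^{-L}\ge4\delta$, and then the difference is at least $L\sqrt r/4$. This contradicts \eqref{eq:close}.

Thus $\mathcal A$ lies in a Hamming ball of radius $N/4$, which has at most $2^{0.82N}$ points. It follows that $S\ge0.18N-1$. Since also $S\ge1$, we get $S=\Omega(N)$.
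\end{proof}

\section{Median Approximation}

\paragraph{The challenge and our approach.}
We keep a weighted sample of the stream in one sorted array. Prefix weights are then forms, so the weighted median can be found in constant depth. We cannot afford to re-sort the array after a batch. We therefore use a summary in which each item causes at most one insertion and one deletion.

\subsection{A Summary with One Deletion per Step}

Let $k=2^\kappa\ge4$. The summary is a list of at most $5k$ \emph{entries}, sorted by value. An entry has a value, a mark bit, and a level $h$, which gives it weight $2^h$. When the $t$th item arrives, put
\[
u=\lfloor\log t\rfloor,\qquad s=\max\{0,u-2\kappa\}.
\]
Call level $h$ \emph{crowded} if $s\le h\le u-\kappa$ and it has at least $k2^{-(u-\kappa-h)/2}$ entries. A crowded level has at least $\sqrt k\ge2$ entries. The item is processed in two steps.

\paragraph{(1) Making room.}
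If there are $5k$ entries, apply the first applicable rule.
\begin{enumerate}
\item[(a)] If at least two entries are marked, take the first two. Delete the first or the second according to a stored coin. Unmark the survivor and raise its level by $1$.
\item[(b)] If some entry has level below $s$, delete the first such entry.
\item[(c)] Start a new \emph{compaction}: clear all marks, mark all entries of the lowest crowded level, store a fresh coin, and apply (a).
\end{enumerate}

\paragraph{(2) Sampling.}
If $2^s$ divides $t$, a \emph{block} of $2^s$ items begins, and we draw $\rho$ uniformly modulo $2^s$. If $t\equiv\rho\pmod{2^s}$, insert the item as an unmarked entry of level $s$, after all entries of equal value.

\medskip
Each block inserts one entry, whose weight is the length of the block. The current block ends before time $2^{u+1}$. So the total weight inserted by time $t$ is less than $2^{u+1}$, and step (1) never increases the total weight.

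This shows that rule (c) is well defined. Fewer than $k$ entries have level above $u-\kappa$. If no level is crowded, the levels from $s$ to $u-\kappa$ have at most $k\sum_{d\ge0}2^{-d/2}<3.5k$ entries. So a full list has a crowded level or an entry of level below $s$.

\begin{lemma}\label{lem:rank}
Fix a stream of $t$ items and a value $x$. Let $\widehat R(x)$ be the total weight of the entries with value at most $x$. For every $\alpha>0$,
\[
\Pr\big[\,|\widehat R(x)-R(x)|>(2\alpha+6)t/k\,\big]\le4e^{-\alpha^2/28}.
\]
\end{lemma}
\begin{proof}
The case $t=0$ is trivial. Let $u$ and $s$ have their values at time $t$. The error is the sum of the contributions of sampling, of rule (b), and of compactions. If $s=0$, the first two vanish. Otherwise $2^s\le t/k^2$.

\emph{Sampling.} The complete blocks contribute independent errors of mean zero, each confined to an interval as long as its block. The squared lengths sum to at most $2^st\le t^2/k^2$. By Hoeffding's inequality, the total exceeds $\alpha t/k$ in absolute value with probability at most $2e^{-2\alpha^2}$. An incomplete block contributes at most $2^s\le t/k$.

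\emph{Rule (b).} This rule deletes entries of level $h$ only after the sampling level has exceeded $h$. From then on, the number of entries of level at most $h$ never increases. So the rule deletes at most $5k$ entries of level $h$. The total weight it deletes is at most $5k\sum_{h<s}2^h\le5t/k$.

\emph{Compactions.} A compaction of level $h$ splits its marked entries into consecutive pairs, possibly leaving one over. It finishes before the next compaction starts. At most one of its pairs has one value at most $x$ and one value above $x$. Only this pair affects $\widehat R(x)$, and it changes it by $\pm2^h$ according to the coin.

Condition on all draws of $\rho$. This fixes the length of the list at every time, and hence the times at which room is made. So when a compaction starts, it is already determined whether such a pair exists and is processed by time $t$. The $j$th compaction thus contributes $\xi_ja_j$, where $\xi_j$ is a fresh uniform sign and $a_j\in\{0,2^h\}$ is determined by the earlier coins.

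We bound $\sum_ja_j^2$. Only levels $h$ with $d:=u-\kappa-h\ge0$ are ever compacted. At most $2^{u+1-h}=2k2^d$ entries ever have level $h$, since they account for disjoint parts of the inserted weight. The crowding threshold of a level does not increase with time. So each compaction of level $h$ marks at least $k2^{-d/2}$ entries, and its pairs contain at least half of the marked entries. The pairs of different compactions of level $h$ are disjoint. Hence level $h$ has at most $4\cdot2^{3d/2}$ compactions, and in every execution
\[
\sum_ja_j^2\le\sum_{d\ge0}4\cdot2^{3d/2}\cdot4^{u-\kappa-d}\le14\,t^2/k^2 .
\]
Since $\cosh y\le e^{y^2/2}$, we have $\E\exp(\theta\sum_j\xi_ja_j-\frac{\theta^2}2\sum_ja_j^2)\le1$ for all real $\theta$. Markov's inequality then gives $\Pr[|\sum_j\xi_ja_j|>\alpha t/k]\le2e^{-\alpha^2/28}$. Adding the three contributions proves the lemma.
\end{proof}

\subsection{The Real-Time Median Network}

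\paragraph{Network description.}
We run $b$ independent summaries. The item in position $i$ of a batch goes to summary $i$. If that position is idle, summary $i$ does not change. Let $w=\lceil\log(nm)\rceil+1$. The code word of an item is its binary representation, which is nonzero.

Each summary stores its counter $t$, a $w$-bit word for $\rho$, and its coin. All entries share one array of $M=5kb$ slots. The occupied slots form a prefix sorted by value, and the other slots are zero. A slot holds the value and the weight in binary, the mark, and $b$ bits indicating its owner. Note that bit $h$ of the weight indicates level $h$.

\paragraph{(1) Sampling.}
Each active summary increments $t$ and computes the indicator vector of the leading one of $t$. Every integer function of $u$ is a form in this vector. In particular, each of the bits $[j<s]$ and $[j=s]$, for $0\le j<w$, takes $O(1)$ gates. With these bits, $O(w)$ gates test whether $2^s$ divides $t$, replace $\rho$ by fresh random bits if so, and compare the $s$ low bits of $t$ and $\rho$. This produces at most one new entry per summary.

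\paragraph{(2) Making room.}
For each summary, mask the array by the corresponding owner bit. The numbers of entries, of marked entries, and of entries of each level are now forms. So is the level of each slot.

One comparison per slot tests whether its level is below $s$. One comparison per level tests whether that level is crowded. Its threshold is a function of $u$, which we round up, and set to $5k+1$ when $h\notin[s,u-\kappa]$. These bits determine the applicable rule and the lowest crowded level.

The marks for rule (c) take $O(w)$ gates per slot. The first two marked entries are those preceded by $0$ and by $1$ marked entries. We flag the deleted entry, and for rules (a) and (c) we unmark the survivor and shift its weight by one bit. Each slot then takes the contents computed by its owner. This step uses $O(bMw)$ gates.

\paragraph{(3) Restoring the array.}
Compare every new value with every slot and with every other new value. Break ties by putting old entries first and ordering new entries by owner. The destination of an entry is one plus the number of surviving or new entries before it, which is a form.

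There are at most $b$ deletions and $b$ insertions, so an old entry moves by at most $b$ slots. Each slot thus has at most $3b+1$ possible sources. It tests their destinations and makes one selection. This step uses $O(bMw)$ gates.

\paragraph{(4) Writing the output.}
One gate per slot tests whether the prefix ending there has at least half of the total weight. The answer $y$ is the value in the first such slot.

\paragraph{Correctness and complexity.}
It remains to choose $k$ and to combine the errors of the $b$ summaries.

\begin{proof}[Proof of Theorem~\ref{thm:median}]
The circuit has $O(b^2kw)$ gates, maps zero to zero, and has depth bounded by an absolute constant. Fix $b$ to be that constant. Put $\alpha=\sqrt{28\ln(12b/\delta)}$, and let $k$ be the least power of two with $k\ge(4\alpha+12)/\eps$. Lemma~\ref{lem:pipe} gives a real-time network of the stated size.

Fix a round by which $t\ge1$ items have arrived. Their division among the summaries does not depend on the coins. Let $R$ and $\widehat R$ now refer to the whole stream and the whole array. Let $x_1\ge0$ be the largest integer with $R(x_1)<(1/2-\eps)t$, and let $x_2$ be the smallest with $R(x_2)>(1/2+\eps)t$.

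Apply Lemma~\ref{lem:rank} to each summary at $x_1$, $x_2$ and $n$, and add the errors. With probability at least $1-\delta$, we have $|\widehat R-R|\le\eps t/2$ at all three points. In that case,
\[
\widehat R(x_1)<(1-\eps)t/2<\widehat R(n)/2<(1+\eps)t/2<\widehat R(x_2).
\]
The answer is a stream element with $\widehat R(y-1)<\widehat R(n)/2\le\widehat R(y)$. So $x_1<y\le x_2$, which makes $y$ an $\eps$-median.

The lower bound is a standard reduction from indexing. Let $J=\lfloor1/(8\eps)\rfloor$ and $a=\lfloor(n-2)/J\rfloor$, so that $a\ge6\eps n\ge12$. Fix $J$ disjoint intervals of $a$ integers in $\{2,\dots,n-1\}$, in increasing order. Alice holds an independent uniform item $A_i$ from each interval. Bob has an index $i\in[J]$, and he holds $J+1-i$ copies of $1$ and $i$ copies of $n$.

The stream has length $t=2J+1\le m$, and $\eps t<1/2$. So its only $\eps$-median is the exact median $A_i$. By Lemma~\ref{lem:protocol}, Bob recovers $A_i$ with probability at least $2/3$ from an $S$-bit message. By Fano's inequality, given the public coins, the message has at least $\frac23\log a-1\ge\frac13\log a$ bits of information about each $A_i$. The $A_i$ are independent, so $S\ge\frac J3\log a=\Omega(\eps^{-1}\log(\eps n))$.
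\end{proof}

\section{Separating SNNs from Streaming Algorithms}\label{sec:sep}

We use the following bound for streaming algorithms that pay for the random bits they store.

\begin{fact}[\cite{AMS99}]\label{fact:ams}
Approximating the number of distinct elements within a factor $1\pm0.1$, with probability at least $3/4$, on streams of length $O(n)$ over $[n]$, requires $\Omega(\log n)$ bits.
\end{fact}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Take the network of Theorem~\ref{thm:distinct}(i) with $\eps=0.1$, $\delta=1/8$ and floating-point output. It has $O(\log\log n)$ non-input neurons. Suppose that a streaming algorithm reproduces its output distribution within total variation distance $1/8$ on every stream. This algorithm succeeds with probability at least $3/4$, so Fact~\ref{fact:ams} applies.
\end{proof}

\paragraph{The earlier lower bound.}
The $\Omega(\log n)$ neuron bound in \cite{HMP20} was obtained by combining the protocol of Lemma~\ref{lem:protocol} with the communication argument of \cite{AMS99}. That protocol uses public coins for the random weights. The argument behind Fact~\ref{fact:ams}, however, rests on the Equality problem. Equality needs $\Omega(\log n)$ bits with private coins, but only $O(1)$ bits with public coins. The $\Omega(\eps^{-2})$ part of their argument does hold with public coins, and it is not affected.

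\end{document}
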